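# Exact Matrix Completion under General Structural Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove exact and stable recovery guarantees for matrix completion with an arbitrary norm as the regularizer. Let $w$ be the Gaussian width of the descent cone, and let $d$ be the sum of the two (polynomially related) matrix dimensions. For every norm and every target, and for all but a polynomially small fraction of row and column bases, norm minimization recovers the target exactly from $O((w^2+d\log d)\log d)$ random entries. For orthogonally invariant norms, including the spectral $k$-support norm, $O(\mu w^2\log d)$ entries suffice in any fixed bases, where $\mu$ is a coherence of the cone.

With noise, our error bounds vanish with the noise level. This removes the error floor from the theorem of Gunasekar, Banerjee and Ghosh. We also show that the factor $\log d$ multiplying $w^2$ is necessary, and that their theorem fails without an additional hypothesis.

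## 1 Introduction

For Gaussian measurements, the theory of norm minimization is essentially complete. Whatever the norm, about $w^2$ measurements give exact recovery, where $w$ is the Gaussian width of the descent cone [1, 7]. For measurements of single entries, exact recovery is well understood for the nuclear norm [5, 8, 11, 13], and the optimal rate under incoherence was obtained recently [15, 24]. Those proofs depend on the explicit subdifferential of that norm.

Gunasekar, Banerjee and Ghosh [14] proposed a theory of completion for all norms. Their main theorem asserts that $n\gtrsim w^2\log d$ entries give a mean squared error bounded by a noise term plus
$$a^2\sqrt{w^2\log d/n},\tag{1}$$
where $a$ bounds the entries of the target. The term (1) persists without noise, so it does not give exact recovery at any sample size. They also ask how many more samples completion needs than Gaussian sensing does.

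We remove this floor for the same two convex estimators. Some hypothesis relating the norm to the coordinates is unavoidable, since we show that the theorem of [14] is false in its stated generality. We give two sufficient hypotheses. The first allows every norm and every target, provided that the row and column bases are generic. The second is deterministic.

Our contributions are the following.

- Theorems 1a–1c give exact recovery, and error bounds that vanish with the noise, for general norms.
- Theorem 2 bounds a weighted partial complexity of an arbitrary convex cone by its Gaussian width. Theorem 5 converts this into a restricted strong convexity property on the whole cone, including its spiky elements.
- Proposition 4 shows that the sample size is optimal in general. In generic bases and for $d\log d\lesssim w^2\lesssim d^2/\log d$, the worst-case cost of observing entries instead of Gaussian measurements is a factor of order $\log d$.

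**Notations and Preliminaries.** Matrices are $d_1\times d_2$ with $d_1\le d_2$. Put $d=d_1+d_2$, $N=d_1d_2$ and $q=4\log d$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\circ$ is the entrywise product. We write
$$|X|_1=\|X\|_1/N,\qquad |X|_2=\|X\|_F/\sqrt N.$$
The symbols $G$ and $g$ denote a standard Gaussian matrix and vector. Constants $c,C,C_0$ depend at most on the sub-Gaussian constant $b$ of the noise.

**Definition 1 (Error cone and width).** For a norm $\mathcal R$ and a target $\Theta^*\ne0$, let $T$ be the closure of $\operatorname{cone}\{\Delta:\mathcal R(\Theta^*+\Delta)\le\mathcal R(\Theta^*)\}$. Let $\Pi$ be the Euclidean projection onto $T$, and set
$$w=\mathbb E\sup_{\Delta\in T,\ \|\Delta\|_F=1}\langle G,\Delta\rangle,\qquad \delta=\mathbb E\|\Pi(G)\|_F^2,\qquad \Psi=\sup_{\Delta\in T,\ \|\Delta\|_F=1}\mathcal R(\Delta).$$
We have $w^2\le\delta\le w^2+1$ [1, Proposition 10.2]. Also, $G-\Pi(G)$ lies in the polar cone $T^\circ$.

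**Definition 2 (Coherence of the cone).** Let $\mu=N\max_{ij}\mathbb E[\Pi(G)_{ij}^2]/\delta$. Then $\mu\ge1$. For a subspace, this formula gives the usual coherence.

**Definition 3 (Moment bounds).** Write $Y\preceq y$ if $(\mathbb E|Y|^{tq})^{1/(tq)}\le C_t\,y$ for every $t\ge1$, where $C_t$ depends only on $t$ and $b$.

This relation is preserved by sums, products, square roots, and maxima over $e^{O(q)}$ variables. If $Y\preceq Y'$ conditionally and $Y'\preceq y$, then $Y\preceq y$. By Markov's inequality, $Y\preceq y$ implies that $|Y|\le Cy$ with probability at least $1-d^{-20}$.

## 2 Structured Matrix Completion

**Sampling and noise.** The observation model is that of [14]. The sample $\Omega=(E_1,\dots,E_n)$ consists of independent uniform draws from $\{e_ie_j^\top\}$, and
$$y=P_\Omega(\Theta^*)+\xi\eta,\qquad P_\Omega(X)=(\langle X,E_k\rangle)_{k\le n}.$$
The $\eta_k$ are independent of each other and of $\Omega$. They are centered, with variance one and sub-Gaussian norm at most $b$. Put $p=n/N$ and $|X|_\Omega=\|P_\Omega(X)\|_2/\sqrt n$.

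**Assumption 1.** One of the following holds.

**(A) Any norm, generic bases.** We have $\mathcal R(X)=\mathcal R_0(U^\top XV)$ and $\Theta^*=U\Theta_0V^\top$. The norm $\mathcal R_0$ and the matrix $\Theta_0\neq0$ are arbitrary. The matrices $U,V$ are Haar orthogonal, and independent of each other and of $(\Omega,\eta)$. Set
$$K=(w^2+d\log d)\log d .$$
If $d_2>d_1^{10}$, set $K=(w^2+d\log^2 d)\log d$ instead. The width $w$ does not depend on $U,V$.

**(B) Invariant norm, fixed bases.** The norm $\mathcal R$ is invariant under left and right orthogonal multiplication, and $\Theta^*\neq0$ is any fixed matrix. Set
$$K=\mu(w^2+1)\log d .$$

### 2.1 Special Cases and Applications

**Example 1 (Spectral norms).** Both cases cover the nuclear norm, the spectral $k$-support norm [19], and sums of Schatten norms. For these norms, (A) is the random orthogonal model of Candès and Recht [5], and the estimators need no knowledge of $U,V$.

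**Example 2 (Structure in separable bases).** Case (A) also covers sparsity, overlapping group sparsity, atomic norms and infimal convolutions imposed on $U^\top\Theta V$. Here the bases are part of the regularizer. No symmetry or decomposability is required.

### 2.2 Structured Matrix Estimators

Take any $a\in[\|\Theta^*\|_\infty,\infty]$. Each program below is solved over $\{\Theta:\|\Theta\|_\infty\le a\}$, and $\mathcal R^*$ is the dual norm.
$$\begin{aligned}
\widehat\Theta_{\rm cn}&\in\arg\min\ \mathcal R(\Theta)&&\text{subject to }\ \|P_\Omega(\Theta)-y\|_2\le2\xi\sqrt n,\\
\widehat\Theta_{\rm ds}&\in\arg\min\ \mathcal R(\Theta)&&\text{subject to }\ \tfrac{\sqrt N}{n}\mathcal R^*\big(P_\Omega^*(P_\Omega(\Theta)-y)\big)\le\lambda,\\
\widehat\Theta_{\rm ls}&\in\arg\min\ \|P_\Omega(\Theta)-y\|_2&&\text{subject to }\ \mathcal R(\Theta)\le\mathcal R(\Theta^*).
\end{aligned}$$
The first two are the estimators of [14], with $a=\alpha^*/\sqrt N$. The third requires knowledge of $\mathcal R(\Theta^*)$. The choice $a=\infty$ removes the spikiness constraint. In each case, write $\widehat\Delta=\widehat\Theta-\Theta^*$.

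## 3 Main Results

*Suppose that Assumption 1 holds and that $n\ge C_0K$. Put $\rho=\sqrt{K/n}$. With probability at least $1-d^{-10}$, the following three statements hold for all minimizers. The bounds that contain $a$ are for finite $a$.*

**Theorem 1a (Constrained Norm Minimizer).**
$$|\widehat\Delta_{\rm cn}|_1\le C\xi,\qquad |\widehat\Delta_{\rm cn}|_2^2\le16\xi^2+Ca\xi\rho .$$
*In particular, $\widehat\Theta_{\rm cn}=\Theta^*$ when $\xi=0$, even if $a=\infty$.*

**Theorem 1b (Matrix Dantzig Selector).** *If $\lambda\ge\xi\frac{\sqrt N}{n}\mathcal R^*(P_\Omega^*\eta)$, then*
$$|\widehat\Delta_{\rm ds}|_2^2\le C\Big((\lambda\Psi)^2+(\lambda\Psi)^{2/3}(a\rho)^{4/3}\Big).$$
*If $\xi=\lambda=0$, then $\widehat\Theta_{\rm ds}=\Theta^*$, even if $a=\infty$.*

**Theorem 1c (Constrained Least Squares).**
$$|\widehat\Delta_{\rm ls}|_1\le C\xi\sqrt{K/n},\qquad |\widehat\Delta_{\rm ls}|_2^2\le C\xi(\xi+a)K/n .$$

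**Remarks.**

1. Suppose that $w^2\ge d\log d$ and $d_2\le d_1^{10}$ in (A), or that $\mu=O(1)$ in (B). Then $K\asymp w^2\log d$, the sample size in [14], and the floor (1) is of order $a^2\rho$. By Young's inequality, Theorems 1a and 1b replace it by at most $Ca^2\rho^2$ at every noise level. Moreover, the new terms tend to zero with the noise.
2. Under (A), the probability includes $U,V$. By Fubini's theorem, all but a fraction $d^{-5}$ of the pairs of bases have success probability at least $1-d^{-5}$.
3. The proof of Theorem 1a uses the noise only through $\|\eta\|_2\le2\sqrt n$. Thus the mean absolute error is stable under adversarial noise, with no dimensional factor. Frobenius bounds that are linear in adversarial noise carry such a factor even for the nuclear norm [4, 17].

### 3.1 Weighted Partial Complexity Measures

The partial complexity in [14] is taken over the Frobenius unit ball of $T$. We use a weighted $\ell_1$ ball instead.

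**Definition 4.** For a weight matrix $\omega$ with entries in $[1,2N]$, set
$$|\Delta|_\omega=\frac1N\sum_{ij}\omega_{ij}|\Delta_{ij}|,\qquad \Gamma(Z)=\sup\{|\langle Z,\Delta\rangle|:\Delta\in T,\ |\Delta|_\omega\le1\}.$$

**Theorem 2 (Weighted Partial Gaussian Complexity).** *Suppose that Assumption 1 holds and that $n\ge K$. There are weights $\omega$, depending only on $(U,V)$ in case (A) and equal to one in case (B), such that*
$$|\omega|_\Omega\preceq1,\qquad \frac1n\,\Gamma\big(\omega\circ P_\Omega^*(g)\big)\preceq\rho .\tag{2}$$

Assumption 1 is used only to establish (2). Theorems 1a–1c hold for any norm and target that satisfy (2) with a sufficiently small $\rho$, provided that $n\ge C_0\log d$.

### 3.2 Spectral $k$-Support Norm

Let $d_1=d_2$, and let $\Theta^*$ have rank $r>k$ and nonzero singular values $\sigma_i$. Define $\tau$ by $\sum_i\min(1,\sigma_i/\tau)=k$, and put $\Lambda=\sum_{i\le r}\max(1,\sigma_i/\tau)^2$. In this notation, [14, Lemma 3] gives $w^2\le Cd\Lambda$. That lemma does not depend on the main theorem of [14].

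**Corollary 3.** *Without noise, minimizing the spectral $k$-support norm recovers $\Theta^*$ with probability at least $1-d^{-10}$ if $n\ge C\mu d\Lambda\log d$. If the singular vectors are uniformly random, then $n\ge Cd(\Lambda+\log d)\log d$ suffices.*

### 3.3 Sharpness

**Proposition 4.** *Let $d_1=d_2=\bar d$ be sufficiently large.*

*(i) Let $\log\bar d\le\beta^2\le\bar d/\log\bar d$ with $\beta>0$. Take $\mathcal R=\|\cdot\|_*+(\beta-1)\|\cdot\|_F$ and $\Theta^*=uv^\top$, where $u,v$ are independent uniform unit vectors. Then (A) holds and $w^2\le16\beta^2\bar d$. If $\xi=0$, $a>\|\Theta^*\|_\infty$ and $n\le\beta^2\bar d\log\bar d/100$, then with probability at least $0.9$, $\Theta^*$ does not solve the constrained norm program. In particular, $n\ge cK$ is necessary.*

*(ii) Let $n=\lceil\bar d^{5/4}\rceil$, and let all entries of $\Theta^*$ equal $1/\bar d$. There is a norm with $c\sqrt{\bar d}\le w^2\le C\sqrt{\bar d}\log\bar d$ for which $\|\widehat\Delta_{\rm cn}\|_F\ge1/2$ and $\|\widehat\Delta_{\rm ds}\|_F\ge1/2$ whenever $\Theta^*$ is feasible.*

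In (ii), $n$ is much larger than $(w^2+d\log d)\log d$, so the generic bases in (A) cannot be dropped. For negligible noise and $\alpha^*=2$, [14, Theorem 1] would give $\|\widehat\Delta\|_F\to0$ in this example. The gap lies in the proof of [14, Theorem 2], which applies a chaining result for compact groups to sets that are not groups.

## 4 Discussions and Related Work

**Sample complexity.** Hariri [15] and Yan et al. [24] prove that nuclear norm minimization needs only $O(\mu_0rd\log d)$ entries under standard incoherence $\mu_0$. For square matrices in the random orthogonal model, this is $O(d(r+\log d)\log d)$. Case (A) gives the same bound for the nuclear norm and extends it to every norm. Our coherence $\mu$ includes a joint incoherence condition, so case (B) does not supersede [15, 24] for the nuclear norm itself.

**Error bounds.** Analyses based on spikiness [14, 16, 20] have an error floor. Chen et al. [9] obtain Frobenius error proportional to the noise for the nuclear norm, under conditions on the rank and condition number. The general procedures of Prasadan and Neykov [21] and Bartl and Mendelson [3] attain rates governed by entropy or Gaussian width. They require boundedness or moment equivalence conditions, and they are not convex programs. Fu et al. [12] give counterexamples to width-based restricted eigenvalue bounds for heavy-tailed designs, in the same spirit as Proposition 4(ii).

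**Related techniques.** Sampling a weighted $\ell_1$ norm by symmetrization and contraction follows Talagrand [22] and Cohen and Peng [10], who treat subspaces. Comparing a random partial isometry with a Gaussian matrix through the polar decomposition is classical; see [23]. The kinematic formula of [1] rotates a cone by the full group $O(N)$. Here only $O(d_1)\times O(d_2)$ acts, and Proposition 4(i) shows that the answer is different. The main new step is Lemma 6, which gives entrywise control of a dual certificate for an arbitrary cone.

**Open questions.** We do not claim that the additive term $d\log^2d$ in (A) is optimal. The lower bound concerns norm minimization, not all estimators. We also do not know whether the term $a\xi K/n$ in Theorem 1c can be removed.

## 5 Proofs

The standard facts (F1)–(F4) are stated in Appendix D. The lemmas are proved in Appendix A, and case (B) of Theorem 2 in Appendix B.

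### 5.1 Proof of Theorem 1

#### 5.1.1 Restricted Strong Convexity

**Theorem 5.** *Let $(T,\omega)$ be independent of $(\Omega,\eta,g)$ and satisfy (2) with $\rho\le c$. With probability at least $1-4d^{-20}$, every $\Delta\in T$ satisfies*
$$|\Delta|_1\le|\Delta|_\omega\le C|\Delta|_\Omega,\tag{3}$$
$$|\Delta|_2^2\le|\Delta|_\Omega^2+C\rho\|\Delta\|_\infty|\Delta|_\Omega,\tag{4}$$
$$n^{-1}|\langle P_\Omega^*\eta,\Delta\rangle|\le C\rho|\Delta|_\Omega .\tag{5}$$

*Proof.* Let $S=\{\Delta\in T:|\Delta|_\omega=1\}$, $\Delta_k=\langle\Delta,E_k\rangle$ and $\omega_k=\langle\omega,E_k\rangle$. By homogeneity, it suffices to consider $\Delta\in S$. We apply (F1), conditionally on $(T,\omega)$, to the functions with sample values $\omega_k\Delta_k$.

The contraction $x\mapsto|x|$ and (2) give
$$\sup_{\Delta\in S}\Big|\frac1n\sum_k\omega_k|\Delta_k|-1\Big|\preceq\rho .$$
Outside two events of probability at most $d^{-20}$ each, this supremum is at most $1/2$ and $|\omega|_\Omega\le C$. Cauchy–Schwarz then gives $1/2\le|\omega|_\Omega|\Delta|_\Omega$, which proves (3).

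For $u>0$, the maps $x\mapsto\min(x^2/\omega_k^2,u^2)/(2u)$ are contractions, because $\omega_k\ge1$. Hence
$$\frac1u\sup_{\Delta\in S,\ \|\Delta\|_\infty\le u}\big||\Delta|_\Omega^2-|\Delta|_2^2\big|\preceq\rho .$$
On $S$ we have $1/(2N)\le\|\Delta\|_\infty\le N$. Take the maximum over the $O(q)$ dyadic values of $u$ that cover this range. Outside a third event, $|\Delta|_2^2\le|\Delta|_\Omega^2+C\rho\|\Delta\|_\infty$ on $S$. Together with (3), this proves (4).

Finally, the second part of (F1), with coefficients $1/\omega_k$, gives $n^{-1}\Gamma(P_\Omega^*\eta)\preceq\rho$. Outside a fourth event, this and (3) prove (5). ∎

#### 5.1.2 The Estimators

By Theorem 2, Theorem 5 applies when $C_0$ is large. Bernstein's inequality gives $\|\eta\|_2\le2\sqrt n$ with probability at least $1-e^{-cn}\ge1-d^{-20}$. On these events $\Theta^*$ is feasible for each program. Each error therefore lies in $T$ and satisfies $\|\widehat\Delta\|_\infty\le2a$.

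*Constrained norm minimizer.* The triangle inequality gives $|\widehat\Delta|_\Omega\le4\xi$. Apply (3) and (4).

*Dantzig selector.* Put $x=|\widehat\Delta|_2$ and $\zeta=\lambda\Psi$. As in [14],
$$|\widehat\Delta|_\Omega^2\le n^{-1}\mathcal R^*(P_\Omega^*P_\Omega\widehat\Delta)\,\mathcal R(\widehat\Delta)\le2\zeta x .$$
If $\lambda=0$, then (3) gives $\widehat\Delta=0$. In general, (4) gives $x^2\le2\zeta x+Ca\rho\sqrt{\zeta x}$. Thus either $x\le4\zeta$ or $x^{3/2}\le2Ca\rho\sqrt\zeta$, and the bound follows.

*Least squares.* Optimality and (5) give
$$|\widehat\Delta|_\Omega^2\le2\xi n^{-1}\langle P_\Omega^*\eta,\widehat\Delta\rangle\le C\xi\rho|\widehat\Delta|_\Omega .$$
Hence $|\widehat\Delta|_\Omega\le C\xi\rho$. Apply (3) and (4). ∎

### 5.2 Proof of Theorem 2

If $K\ge cNq$, take $\omega\equiv1$. Then $p\ge cq$, and (F3) gives
$$n^{-1}\Gamma(P_\Omega^*g)\le\|P_\Omega^*g\|_\infty/p\preceq\sqrt{q(p+q)}/p\le C\rho .\tag{6}$$

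Now assume (A). If $d_1<8q^2$, then $K\ge cNq$. Indeed, either $d_2\le d_1^{10}$ and $d$ is bounded, or $K\ge d\log^3d$. We may therefore assume that $d_1\ge8q^2$.

The plan is to write the sampled Gaussian matrix, apart from a piece with small entries, as an average of partial isometries. We construct a dual certificate for each partial isometry and then average the certificates.

**The weights.** Put
$$\kappa=w^2+dq,\qquad\theta=\sqrt{\kappa q/N},\qquad s=\lceil q\rceil,\qquad h=\lfloor d_1/4\rfloor .$$
Then $\delta\le\kappa\le2N$, $\kappa q\le CK$, $s\le d_1/4$ and $5h\ge d_1$.

Write $T=UT_0V^\top$, where $T_0$ is the cone of $(\mathcal R_0,\Theta_0)$, and let $\Pi_0$ be the projection onto $T_0$. Put $m=\mathbb E\Pi_0(G)$. Let $m_s=J_1\Sigma J_2^\top$ consist of the first $s$ terms of a singular value decomposition of $m$. Then
$$\|m\|_F\le\sqrt\kappa,\qquad\|m-m_s\|_{\rm op}\le\sqrt{\kappa/q}.\tag{7}$$
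Define
$$U_1=UJ_1,\quad V_1=VJ_2,\quad M=U_1\Sigma V_1^\top,\quad\bar M=M/\theta,\quad\omega_{ij}=1+|\bar M_{ij}| .$$
The weights lie in $[1,2N]$. They depend on $(U,V)$ only through $(U_1,V_1)$.

Set $u_i=U_1^\top e_i$, $v_j=V_1^\top e_j$, and
$$t_i=d_1^{-1/2}+\|u_i\|_2/\sqrt q,\qquad t_j'=d_2^{-1/2}+\|v_j\|_2/\sqrt q .$$
By (F4), $t_i\preceq d_1^{-1/2}$ and $t_j'\preceq d_2^{-1/2}$. For any matrix $Z$, write
$$Z_\perp=(I-U_1U_1^\top)Z(I-V_1V_1^\top).$$
Call $Q$ *admissible* if $Q=Q_\perp$, $Q$ has rank $h$, and its nonzero singular values all equal one.

**Lemma 6 (Certificate for a partial isometry).** *There is a number $\ell\ge c\sqrt{d_2}$ with the following property. Condition on $(U_1,V_1)$. For each fixed admissible $Q$, there is a matrix $W(Q)$, jointly measurable in $(Q,U,V)$, such that almost surely*
$$\ell\langle Q,\Delta\rangle\le\langle M+W(Q),\Delta\rangle\quad\text{for all }\Delta\in T.\tag{8}$$
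*Moreover,*
$$W(Q)_{ij}\preceq\sqrt{\kappa q}\;t_i\Big(t_j'+\frac{\|Qe_j\|_2}{\sqrt{d_1}}\Big)+\frac{\kappa|Q_{ij}|}{\ell d_1}.\tag{9}$$

Let $n_{ij}$ be the number of times that entry $(i,j)$ is sampled. Put $n_*=\max_{ij}n_{ij}$ and
$$\nu^2=\max\Big\{\max_i\frac1{d_2}\sum_jn_{ij},\ \ \max_j\frac1{d_1}\sum_in_{ij},\ \ \Big(\frac{q^2}{d_1}+\frac\kappa N\Big)n_*\Big\}.$$

**Lemma 7 (Sampled matrices).** *We have $\nu\preceq\sqrt p$ and $|\omega|_\Omega\preceq1$. Further, condition on $\Omega$. Let $Z^0$ be independent of $(U,V)$, with independent centered Gaussian entries of variances at most $n_{ij}$. Then both $Z=Z^0$ and $Z=\bar M\circ Z^0$ satisfy*
$$\|Z\|_{\rm op}\preceq\nu\sqrt{d_2},\qquad\|Z_\perp e_j\|_2\preceq\nu\sqrt{d_1},\qquad\|Z-Z_\perp\|_\infty\preceq\nu\theta .$$

**Reduction to few rows.** Condition on $\Omega$. The entries of $P_\Omega^*g$ are independent, with laws $\mathcal N(0,n_{ij})$. Given also $(U,V)$, multiplying them by $|\bar M_{ij}|$ or by $\bar M_{ij}$ produces the same law.

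Split the rows into five groups of size at most $h$. Since $\Gamma$ is a seminorm, it suffices to prove
$$\Gamma(Z)\preceq N\nu\theta\tag{10}$$
for the matrices $Z$ of Lemma 7 that are supported on one group. Indeed, $N\nu\theta/n\preceq\theta/\sqrt p\le C\rho$.

**Averaging.** Let $\beta=\|Z\|_{\rm op}$, which we may assume is positive. The matrix $A=Z_\perp/\beta$ has rank at most $h$. Write
$$A=\sum_{l\le h}\alpha_lx_ly_l^\top,\qquad 0\le\alpha_l\le1,$$
with orthonormal vectors $x_l\perp U_1$ and orthonormal vectors $y_l\perp V_1$.

The orthogonal complement of $V_1,y_1,\dots,y_h$ has dimension at least $d_2/2\ge h$. Using fresh randomness, draw a uniform orthonormal frame $(y_l')_{l\le h}$ in it, and set
$$Q=\sum_{l\le h}x_l\Big(\alpha_ly_l+\sqrt{1-\alpha_l^2}\;y_l'\Big)^{\!\top}.$$
This matrix is admissible. Each row of $Q-A$ is uniform on a sphere of radius at most one in that complement. Thus $\mathbb E_Q(Q-A)_{ij}^2\le2/d_2$, and
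$$\mathbb E_QQ=A,\qquad\mathbb E_Q|Q_{ij}|\le|A_{ij}|+\sqrt{2/d_2},\qquad\mathbb E_Q\|Qe_j\|_2\le\|Ae_j\|_2+\sqrt{2d_1/d_2}.\tag{11}$$

Given $(U_1,V_1)$, the pair $(Z,Q)$ is independent of $(U,V)$, so Lemma 6 applies. Put $\bar W=(\beta/\ell)\,\mathbb E_QW(Q)$. Averaging (8) gives, almost surely,
$$\langle Z,\Delta\rangle\le\langle H,\Delta\rangle\quad\text{for all }\Delta\in T,\qquad H=(Z-Z_\perp)+\frac\beta\ell M+\bar W .\tag{12}$$

We claim that $H_{ij}/\omega_{ij}\preceq\nu\theta$. For the first two terms of $H$, this follows from Lemma 7 and $|M_{ij}|\le\theta\omega_{ij}$.

For the third term, condition on $(Z,U_1,V_1)$. Minkowski's inequality, (9) and (11) give
$$\bar W_{ij}\preceq\sqrt{\frac{\kappa q}{d_2}}\;t_i\Big(\beta t_j'+\frac{\|Z_\perp e_j\|_2}{\sqrt{d_1}}\Big)+\frac\kappa N\Big(|Z_{ij}|+\|Z-Z_\perp\|_\infty+\frac\beta{\sqrt{d_2}}\Big).$$
By Lemma 7 and $\kappa/N\le C\min(1,\theta)$, every term on the right is $\preceq\nu\theta$, except possibly the one containing $|Z_{ij}|$. For that term,
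$$\frac\kappa N\frac{|Z_{ij}|}{\omega_{ij}}\le\frac\kappa N|Z^0_{ij}|\preceq\frac\kappa N\sqrt{qn_*}=\theta\sqrt{\kappa n_*/N}\le\nu\theta .$$
This proves the claim.

By (12), $\langle Z,\Delta\rangle\le N|\Delta|_\omega\max_{ij}|H_{ij}|/\omega_{ij}$ for all $\Delta\in T$. The same argument applies to $-Z$, and (10) follows. ∎

## Appendix A. Proofs of the Lemmas

Write $[B]=\sqrt q\,\|B\|_F+q\|B\|_{\rm op}$. This is an orthogonally invariant norm.

### A.1 Proof of Lemma 6

**Step 1: the projected Gaussian.** The map $\Pi_0$ is $1$-Lipschitz, so Gaussian concentration gives $\|\Pi_0(G)\|_F\preceq\sqrt\kappa$.

For unit vectors $x,y$, the variable $x^\top(\Pi_0(G)-m)y$ is centered and $1$-Lipschitz in $G$. A union bound over $1/4$-nets of the two spheres gives $\|\Pi_0(G)-m\|_{\rm op}\preceq\sqrt d$. Using (7) and $dq\le\kappa$, we obtain
$$[\Pi_0(G)-m_s]\preceq\sqrt{\kappa q}.\tag{13}$$

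**Step 2: a coupling.** Let $G'=(I-J_1J_1^\top)G(I-J_2J_2^\top)$. We may write $G'=\sum_l\sigma_lx_ly_l^\top$, where the two frames are uniform in the complements of $J_1$ and $J_2$. The frames are independent of each other and of the decreasing sequence $(\sigma_l)$. Put $X=\sum_{l\le h}x_ly_l^\top$.

Given $X$, the first $h$ pairs $(x_l,y_l)$ are exchangeable, and the later terms are symmetric. Also, $G-G'$ is centered and independent of $X$. Hence $\mathbb E[G\mid X]=\ell X$, where
$$\ell=\frac1h\,\mathbb E\sum_{l\le h}\sigma_l\ge\frac{\mathbb E\|G'\|_*}{d_1-s}\ge\frac{(\mathbb E\|G'\|_F)^2}{(d_1-s)\,\mathbb E\|G'\|_{\rm op}}\ge c\sqrt{d_2}.\tag{14}$$

Let $\phi(X)=\mathbb E[\Pi_0(G)\mid X]$. By convexity, almost surely,
$$\phi(X)\in T_0,\qquad\ell X-\phi(X)\in T_0^\circ .\tag{15}$$
Jensen's inequality and Step 1 give $\|\phi(X)\|_F\preceq\sqrt\kappa$ and $[\phi(X)-m_s]\preceq\sqrt{\kappa q}$.

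The matrix $-X$ has the law of $X$. Pairing the second relation of (15), at $X$ and at $-X$, with $\phi(X)\in T_0$ gives
$$\pm\ell\langle X,\phi(X)\rangle\le\|\phi(\pm X)\|_F\|\phi(X)\|_F .$$
Therefore $\langle X,\phi(X)\rangle\preceq\kappa/\ell$.

**Step 3: the certificate.** Condition on $(U_1,V_1)$ and fix an admissible $Q$. The matrix $U^\top QV$ is a partial isometry of rank $h$ between the complements of $J_2$ and $J_1$. Its law is invariant under the orthogonal groups of these complements, so it has the law of $X$. Define
$$W=W(Q)=U\big(\phi(U^\top QV)-m_s\big)V^\top .$$
Then (15) gives (8). Since $\langle X,m_s\rangle=0$, Step 2 gives
$$[W]\preceq\sqrt{\kappa q},\qquad\langle Q,W\rangle\preceq\kappa/\ell .\tag{16}$$

**Step 4: its entries.** Write $Q=Q_1Q_2^\top$, where $Q_1$ and $Q_2$ each have $h$ orthonormal columns. Choose $R_1,R_2$ so that $(U_1,Q_1,R_1)$ and $(V_1,Q_2,R_2)$ are orthogonal matrices. Then $R_1$ and $R_2$ have at least $d_1/2$ and $d_2/2$ columns. For fresh independent Haar matrices $O,O_1,O_2$, set
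$$S_1=U_1U_1^\top+Q_1OQ_1^\top+R_1O_1R_1^\top,\qquad S_2=V_1V_1^\top+Q_2OQ_2^\top+R_2O_2R_2^\top .$$

Replacing $(U,V)$ by $(S_1U,S_2V)$ preserves the conditional law. It also leaves $U^\top QV$ unchanged, because $S_1^\top QS_2=Q$. Thus $W_{ij}$ has the law of $(S_1^\top e_i)^\top W(S_2^\top e_j)$, where $(S_1,S_2)$ is independent of $W$.

Condition on $W$. Split $S_1^\top e_i=z_0+z_1+z_2$ and $S_2^\top e_j=z_0'+z_1'+z_2'$ according to the three summands above. Say that a random vector $z$ has *scale* $t$ if $\|Bz\|_2\preceq t[B]/\sqrt q$ for every fixed matrix $B$. We use three observations.

- A fixed vector $z$ has scale $\|z\|_2/\sqrt q$.
- By (F4), a uniform vector on a sphere of radius $r$ in dimension $k$ has scale $r/\sqrt k$.
- If $z,z'$ are independent with scales $t,t'$, then applying the definition twice gives $z^\top Wz'\preceq tt'[W]$.

Each of $z_0,z_1,z_2$ has scale $t_i$. Each of $z_0',z_1',z_2'$ has scale $t_j'+\|Qe_j\|_2/\sqrt{d_1}$. Of the nine pairs $(z_\alpha,z'_\gamma)$, all except $(z_1,z_1')$ are independent. By (16), these eight pairs contribute at most the first term of (9).

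The remaining pair gives
$$z_1^\top Wz_1'=(Q_1^\top e_i)^\top O\,(Q_1^\top WQ_2)\,O^\top(Q_2^\top e_j).$$
By (F4), its difference from $Q_{ij}\langle Q,W\rangle/h$ is $\preceq\|Qe_j\|_2[W]/h$. Another use of (16) proves (9). ∎

### A.2 Proof of Lemma 7

**Counts.** We have $p\ge c\kappa q/N\ge cq^2/d_1$. By (F3), the row and column averages in $\nu^2$ are $\preceq p$. Also $n_*\preceq p+q$, so $\kappa n_*/N\preceq p$. It remains to bound $q^2n_*/d_1$.

If $d_2>d_1^{10}$, then $p\ge cq^3/d_1$. The bound $n_*\preceq p+q$ then suffices, since $d_1\ge 8q^2$.

If $d_2\le d_1^{10}$, note that
$$\mathbb P(n_{ij}\ge l)\le(ep/l)^l\le d^{-l/20}\qquad\text{for integers }l\ge ep\,d^{1/20}.$$
Thus $n_*\preceq1+pd^{1/20}$. This suffices because $q^2d^{1/20}\le Cd_1$. In both cases, $\nu^2\preceq p$.

**Weights.** Fix $\Omega$, and put $\bar\Sigma=\Sigma/\theta$. Then $\|\bar\Sigma\|_{\rm op}\le\sqrt{N/q}$. By (F4), $\|u_i\|_2\preceq\sqrt{q/d_1}$ and $\|v_j\|_2\preceq\sqrt{q/d_2}$.

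Given $V$, the column $\bar Me_j=U_1\bar\Sigma v_j$ is uniform on a sphere of radius $\|\bar\Sigma v_j\|_2\preceq\sqrt{d_1}$. Given $U$, each row is likewise uniform on a sphere of radius $\preceq\sqrt{d_2}$. Since $qn_*\le\nu^2d_1$, (F4) gives
$$\bar M_{ij}^2\preceq q,\qquad\sum_in_{ij}\bar M_{ij}^2\preceq\nu^2d_1,\qquad\sum_jn_{ij}\bar M_{ij}^2\preceq\nu^2d_2 .\tag{17}$$
Summing the last bound over $i$ gives $|\bar M|_\Omega^2\preceq\nu^2/p$. Hence $|\omega|_\Omega\preceq1$ unconditionally.

**Operator and column norms.** Given $(U,V)$, the entries of $Z$ are independent centered Gaussians. By (17), their variances have row sums $\preceq\nu^2d_2$ and column sums $\preceq\nu^2d_1$. The largest variance is $\preceq qn_*\le\nu^2d_1/q$.

Applying (F2) to $Z$, to its columns and to its rows gives
$$\|Z\|_{\rm op}\preceq\nu\sqrt{d_2},\qquad\|Ze_j\|_2\preceq\nu\sqrt{d_1},\qquad\|Z^\top e_i\|_2\preceq\nu\sqrt{d_2}.$$
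Consequently, $\|Z_\perp e_j\|_2\le\|Ze_j\|_2+\|Z\|_{\rm op}\|v_j\|_2\preceq\nu\sqrt{d_1}$.

**Entries of $Z-Z_\perp$.** We first show that $\|U_1^\top Ze_j\|_2\preceq\nu\sqrt q$. For $Z=Z^0$, this follows from (F4), because $U$ is independent of $Z^0$.

For $Z=\bar M\circ Z^0$, we have
$$U_1^\top Ze_j=(U_1^\top DU_1)\bar\Sigma v_j,\qquad D=\operatorname{diag}(Z^0e_j).$$
The matrix $D$ is independent of $U$, and
$$|\operatorname{tr}D|+[D]\preceq\nu\sqrt{qd_1}+q\sqrt{qn_*}\le2\nu\sqrt{qd_1}.$$
Apply (F4) to $(U_1x)^\top D(U_1x)$ for $x$ in a $1/4$-net of the unit sphere of $\mathbb R^s$. The net can be chosen with at most $9^s=e^{O(q)}$ points, so $\|U_1^\top DU_1\|_{\rm op}\preceq\nu\sqrt{q/d_1}$. Since $\|\bar\Sigma v_j\|_2\preceq\sqrt{d_1}$, the claimed bound follows.

The transposed argument gives $\|V_1^\top Z^\top e_i\|_2\preceq\nu\sqrt q$. Finally,
$$(Z-Z_\perp)_{ij}=u_i^\top U_1^\top Ze_j+e_i^\top ZV_1v_j-u_i^\top U_1^\top ZV_1v_j .$$
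Each term is $\preceq\nu q/\sqrt{d_1}\le\nu\theta$. For the third term, we use the bound on $\|Z\|_{\rm op}$. ∎

## Appendix B. Orthogonally Invariant Norms

We prove Theorem 2 under (B), with $\omega\equiv1$. Put $\varepsilon=\max_{ij}\mathbb E[\Pi(G)_{ij}^2]$. Then $\delta\le N\varepsilon$ and $K\ge N\varepsilon q/4$. By (6), we may assume that $\varepsilon$ is less than a small absolute constant. Since $\delta\ge1/2$, this forces $d_2\ge2$.

Let $r$ be the rank of $\Theta^*$. In this appendix, $U_1,V_1$ denote its singular frames, and $u_i,v_j,Z_\perp$ are defined from them as before.

**Leverage scores.** For skew-symmetric $A,B$, the norm is constant along $e^{tA}\Theta^*e^{tB}$. Hence $T$ contains the subspace $F$ of all matrices $A\Theta^*+\Theta^*B$.

The matrices $\Theta^*B$ alone span a space of dimension $\binom{d_2}2-\binom{d_2-r}2\ge rd_2/4$. Since $\dim F\le\delta\le N\varepsilon$, we get $r\le d_1/2$. The space $F$ also contains both off-diagonal blocks, that is, all matrices
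$$U_1U_1^\top X(I-V_1V_1^\top)\qquad\text{and}\qquad(I-U_1U_1^\top)XV_1V_1^\top.$$

Because $T=F\oplus(T\cap F^\perp)$, the matrix $\Pi(G)$ is the sum of $P_FG$ and a matrix independent of $P_FG$. Therefore
$$\varepsilon\ge\|P_F(e_ie_j^\top)\|_F^2\ge\|u_i\|_2^2(1-\|v_j\|_2^2)+(1-\|u_i\|_2^2)\|v_j\|_2^2 .$$
Some $\|v_j\|_2^2$ is at most $1/2$, and so is some $\|u_i\|_2^2$. It follows that $\|u_i\|_2^2\le2\varepsilon$ and $\|v_j\|_2^2\le2\varepsilon$ for all $i,j$. In particular, $p\ge\varepsilon q/4\ge q/(8d_1)$.

**A cone inequality.** The cone $T$ is invariant under $X\mapsto S_1XS_2^\top$, for orthogonal $S_1,S_2$ that fix $U_1,V_1$. Thus $m=\mathbb E\Pi(G)$ satisfies $m_\perp=0$.

The matrix $Y=G-\Pi(G)\in T^\circ$ is orthogonal to $F$, so its off-diagonal blocks vanish. For $\Delta\in T$, this gives
$$\langle Y-Y_\perp,\Delta\rangle+\langle S_1Y_\perp S_2^\top,\Delta_\perp\rangle\le0 .$$
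Choose $S_1,S_2$ to align the singular vectors of $Y_\perp$ and $\Delta_\perp$. By Chebyshev's sum inequality, the second term is then at least $\|Y_\perp\|_*\|\Delta_\perp\|_*/(d_1-r)$. As in (14), and because $\varepsilon$ is small,
$$\mathbb E\|Y_\perp\|_*\ge\mathbb E\|G_\perp\|_*-\sqrt{(d_1-r)\delta}\ge c(d_1-r)\sqrt{d_2}.$$
Since $\mathbb E(Y-Y_\perp)=-m$, taking expectations gives
$$c\sqrt{d_2}\,\|\Delta_\perp\|_*\le\langle m,\Delta\rangle\le\sqrt\varepsilon\,\|\Delta\|_1 .\tag{18}$$

**Sampling.** Let $Z=P_\Omega^*g$, and let $P$ be the orthogonal projection $X\mapsto X-X_\perp$. Then $\|P(e_ie_j^\top)\|_F^2\le4\varepsilon$.

Given $\Omega$, the entry $(PZ)_{ij}$ is Gaussian with variance $\sum_k\langle P(e_ie_j^\top),E_k\rangle^2$. The summands lie in $[0,16\varepsilon^2]$, and their total mean is at most $4p\varepsilon$. By (F3), the variance is $\preceq p\varepsilon$. Hence $\|PZ\|_\infty\preceq\sqrt{pq\varepsilon}$.

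By (F2) and (F3), $\|Z\|_{\rm op}^2\preceq pd_2+q(p+q)\le Cpqd_2$. Now use (18) in
$$|\langle Z,\Delta\rangle|\le\|PZ\|_\infty\|\Delta\|_1+\|Z\|_{\rm op}\|\Delta_\perp\|_* .$$
This yields $n^{-1}\Gamma(Z)\preceq\sqrt{q\varepsilon/p}\le2\rho$. ∎

## Appendix C. Proof of Proposition 4

**(i)** The subgradients at $uv^\top$ are the matrices $\beta uv^\top+H$ with $u^\top H=0$, $Hv=0$ and $\|H\|_{\rm op}\le1$. In the notation of Appendix B, $\|\Delta_\perp\|_*\le\beta\|\Delta\|_F$ on $T$. Hence
$$w\le\sqrt{2\bar d}+2\beta\sqrt{\bar d}\le4\beta\sqrt{\bar d}.$$

Suppose that $\Theta^*$ is a minimizer. The box constraint is inactive, so some subgradient vanishes on all unobserved entries. Choose $i$ to maximize $|u_i|$. Let $I$ be the set of observed columns in row $i$, and put $\pi=\sum_{j\in I}v_j^2$.

For $j\notin I$, we have $H_{ij}=-\beta u_iv_j$. Since $Hv=0$,
$$\beta|u_i|(1-\pi)=\Big|\sum_{j\in I}H_{ij}v_j\Big|\le\sqrt\pi .$$
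Now $\mathbb E\pi\le p\le1/100$, so $\pi\le20p\le1/2$ with probability at least $0.95$. Also, $u_i^2\ge\log\bar d/\bar d$ with probability tending to one. On both events, the display forces $n\ge\beta^2\bar d\log\bar d/80$, a contradiction.

**(ii)** Let $\bar X$ be the mean entry of $X$, and let $\mathbf 1$ be the all-ones matrix. Take
$$\mathcal R(X)=|\bar X|+\frac{\|X-\bar X\mathbf 1\|_1}{8n}.$$
Then $T=\{-t\mathbf 1+H:\bar H=0,\ \|H\|_1\le8nt\}$. Unit elements of $T$ have $t\le1/\bar d$, so
$$w\le1+(8n/\bar d)\,\mathbb E\|G\|_\infty\le C\bar d^{1/4}\sqrt{\log\bar d}.$$

For the lower bound, fix $4n$ disjoint pairs of entries and take $t=1/\bar d$. On each pair, let $H$ equal $\pm(1,-1)/\bar d$, with the sign that correlates positively with $G$. The resulting element of $T$ has a deterministic Frobenius norm, which is at most $\sqrt2$. Hence $w\ge cn/\bar d\ge c\bar d^{1/4}$.

Let $X$ equal $\Theta^*$ on the observed entries and zero elsewhere. It is feasible whenever $\Theta^*$ is, and
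$$\mathcal R(X)\le\frac n{\bar d^3}+\frac{2n/\bar d}{8n}\le\frac1{2\bar d}.$$
Every minimizer therefore has mean entry at most $1/(2\bar d)$. Its Frobenius distance from $\Theta^*$ is at least $1/2$. ∎

## Appendix D. Preliminaries

**(F1) Symmetrization and contraction** [18, Lemmas 4.5, 4.6 and 6.3, and Theorem 4.12]. Let $t\ge1$, and let $\mathcal F$ be a bounded class of functions. Suppose that each map $\varphi(E,\cdot)$ is $1$-Lipschitz and vanishes at zero. Then
$$\Big\|\sup_{f\in\mathcal F}\Big|\sum_k\big(\varphi(E_k,f(E_k))-\mathbb E\varphi(E_k,f(E_k))\big)\Big|\Big\|_{L^t}\le C\Big\|\sup_{f\in\mathcal F}\Big|\sum_kg_kf(E_k)\Big|\Big\|_{L^t}.$$
Also, for a seminorm $\Gamma$, fixed vectors $x_k$ and coefficients $|c_k|\le1$,
$$\Big\|\Gamma\Big(\sum_kc_k\eta_kx_k\Big)\Big\|_{L^t}\le Cb\,\Big\|\Gamma\Big(\sum_kg_kx_k\Big)\Big\|_{L^t}.$$

**(F2) Gaussian matrices** ([2, Theorem 3.1], with Gaussian concentration). If $Z$ has at most $d$ rows and columns and independent $\mathcal N(0,s_{ij}^2)$ entries, then
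$$\|Z\|_{\rm op}^2\preceq\max_i\sum_js_{ij}^2+\max_j\sum_is_{ij}^2+q\max_{ij}s_{ij}^2 .$$

**(F3) Bernstein's inequality.** A sum $Y$ of independent variables with values in $[0,B]$ satisfies $Y\preceq\mathbb EY+qB$.

**(F4) Spherical bounds.** Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^k$, where $k\ge2$, and let $O$ be Haar on $O(k)$. For fixed $B,x,y$, with $B$ square in the second bound,
$$\|B\vartheta\|_2\preceq\frac{[B]}{\sqrt{qk}},\qquad x^\top OBO^\top y-\frac{\langle x,y\rangle\operatorname{tr}B}k\preceq\frac{\|x\|_2\|y\|_2[B]}k .$$

*Proof.* Write $g=\|g\|_2\vartheta$, where the two factors are independent. The first bound follows from Jensen's inequality and Gaussian concentration of $\|Bg\|_2$.

For the second, put $B_0=B-(\operatorname{tr}B/k)I$, so that $[B_0]\le2[B]$. We have $k\,\vartheta^\top B_0\vartheta=\mathbb E[g^\top B_0g\mid\vartheta]$, and the Hanson–Wright inequality gives $g^\top B_0g\preceq[B_0]$. This handles $y$ parallel to $x$.

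If $y\perp x$, then given $O^\top x$, the vector $O^\top y$ is uniform on a sphere in the orthogonal complement of $O^\top x$. Two applications of the first bound handle this case. The general case follows by linearity in $y$. ∎
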